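# Networks and Their Completion by Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Networks with adjustable hidden parameters lack the best approximation property because colliding units converge to derivatives. Girosi and Poggio (1989) proposed to restore the property by adding these derivatives, as in the theory of γ-polynomials. We ask how many ordinary units a derivative is worth. The natural count charges an operator $P(\partial)$ the dimension of the space spanned by $P$ and its partial derivatives. For units with at most three *complex* parameters this count is known to be exact. We prove that for *real* parameters it is exact only up to two. The main result is that in $\mathbb R^3$ there are operators that cannot be split at all among distinct real centers without raising the count. They come from real complete intersections that are not limits of distinct real points. Consequently, the natural completion of Gaussian networks equals their closure at every size if and only if there are at most two inputs. For sigmoidal networks the count is exact with one input and fails with two.

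## 1 Introduction

A network with $n$ hidden units computes a function

$$\sum_{i=1}^n c_i\,G(x;t_i),\qquad c_i\in\mathbb R,\quad t_i\in\mathbb R^D. \tag{1}$$

When the parameters $t_i$ are adjustable, the set of these functions is usually not closed, so best approximations may fail to exist (Girosi and Poggio, 1989; Petersen, Raslan and Voigtlaender, 2021). For radial units, Girosi and Poggio (section 5.1) suggest completing the set with a suitable number of derivatives of $G$ with respect to $t$. They do not say what that number is.

For $D=1$ the answer is classical: a derivative of order $r$ replaces $r+1$ units (de Boor, 1969; Braess, 1986). Fernández (2026) has proved that this rule gives the exact closure for translates of any sufficiently smooth Sobolev kernel on the line, and leaves higher dimensions open. The rule has a canonical extension to every $D$, described in section 2. Does the extended rule add only limits of the original networks?

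In this paper we show that it does if and only if $D\le2$. The decisive case is $D=3$. There every added function is a limit of networks with complex parameters, so no argument over the complex numbers can detect a failure. We find an obstruction that comes from the reality of the parameters alone. Its proof combines Schottky's theorem with the bound of 27 lines on a cubic surface.

The paper is organized as follows. Section 2 states the problem and reviews earlier work, and section 3 collects two facts on collisions. Section 4 proves the main result, Theorem 4.2. Section 5 applies it to Gaussian and sigmoidal networks, with no bound imposed on their parameters. Section 6 lists open questions. The classical theorems we use are stated in Appendix A, and Appendix B proves a compactness property of exponential sums.

## 2 Networks can be completed by derivatives

A *local functional* on $\mathbb R^D$ is a finite sum

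$$L(g)=\sum_j \big(P_j(\partial)g\big)(t_j),$$

where the *centers* $t_j$ are distinct real points and the $P_j$ are nonzero real polynomials. It is determined by its values on polynomials. We write $L_k\to L$ if $L_k(q)\to L(q)$ for every polynomial $q$. For a smooth unit $G$, the network associated with $L$ is

$$N_L(x)=L\big(G(x;\cdot)\big).$$

The ordinary networks (1) correspond to the *$n$-point functionals* $\sum_{i=1}^n c_i\delta_{t_i}$. We call their points $t_i$ *nodes*.

Two integers are attached to $L$. The **cost** $c(L)$ is the least $n$ such that $L$ is a limit of $n$-point functionals. Finite differences show that it is finite. The **order** $\ell(L)$ is the rank of the bilinear form $L(pq)$ on polynomials. Equivalently,

$$\ell(L)=\dim \mathbb R[t]/I_L,\qquad I_L=\{p : L(pq)=0\text{ for all }q\}.$$

The complex zeros of the ideal $I_L$ are exactly the centers. By Leibniz's rule, $\ell(L)$ is the sum over $j$ of the dimension of the space spanned by $P_j$ and all its partial derivatives. For $D=1$ this is $\sum_j(\deg P_j+1)$, the count used for γ-polynomials.

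Rank cannot increase in a limit, so

$$\ell(L)\le c(L).$$

The *natural completion* of the networks (1) consists of the $N_L$ with $\ell(L)\le n$. Our question is whether $c=\ell$.

The complex version of this question is the smoothability problem for finite Gorenstein schemes. The answer is positive for $D\le3$ (Buchsbaum and Eisenbud, 1977; Kleppe, 1978). It is negative for $D\ge4$, by a dimension count (Iarrobino, 1984). Shekhtman (2006) used Iarrobino's non-smoothable ideals to show that ideal projectors in three variables need not be limits of Lagrange projectors. Those ideals are not Gorenstein, so they are not of the form $I_L$.

Over the reals the planar case is known (Briançon and Galligo, 1973; see also de Boor and Shekhtman, 2008). Relatedly, Damon and Galligo (1976) showed that real preimages realize the full dimension of the local algebra of a stable map germ whose kernel rank is at most two. We know of no earlier result that decides the real case $D=3$.

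## 3 Basic facts on colliding units

Throughout, $U\subset\mathbb R^d$ is a compact convex set with nonempty interior.

**Proposition 3.1** *Let $L_k$ be $n$-point functionals with bounded nodes, and suppose the moments $L_k(t^\alpha)$, $\alpha\in\{0,\dots,n-1\}^D$, are bounded. Then a subsequence converges, on every smooth function, to a local functional $L$ whose centers are limits of nodes. Along this subsequence $N_{L_k}\to N_L$ uniformly on $U$, for every smooth $G$.*

*Proof.* We may assume that the nodes converge. Interpolate a smooth $g$ on the product grid formed by the coordinates of the nodes, counted with repetitions. Newton's formula gives

$$L_k(g)=\sum_{\alpha}L_k(\omega_{k,\alpha})\,\Delta_{k,\alpha}g,$$

where the $\omega_{k,\alpha}$ are the product Newton polynomials and the $\Delta_{k,\alpha}$ are product divided differences.

The numbers $L_k(\omega_{k,\alpha})$ are bounded, so they converge along a subsequence. By the Hermite–Genocchi formula the divided differences converge to confluent ones, uniformly in $x\in U$ when $g=G(x;\cdot)$. The limit is therefore a local functional, and it vanishes on functions supported away from the limiting nodes. □

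**Proposition 3.2** *If $L_j$ is the part of $L$ at the center $t_j$, then $c(L)=\sum_jc(L_j)$. Moreover, $L$ is a limit of $c(L)$-point functionals with bounded nodes.*

*Proof.* Let $M_k\to L$ be $c(L)$-point functionals. Pass to a subsequence in which each node converges or tends to infinity. Fix $j$, and let $n_j$ be the number of nodes that converge to $t_j$. Put

$$q_k(t)=\prod_{s}\Big(1-\frac{(t-t_j)\cdot(s-t_j)}{|s-t_j|^2}\Big),$$

where $s$ runs over the other nodes of $M_k$. Along a subsequence $q_k\to q$, with $q(t_j)=1$.

Choose a polynomial $r$ such that $rq-1$ vanishes to high order at $t_j$ and $r$ vanishes to high order at the other centers. The functionals $g\mapsto M_k(rq_kg)$ converge to $L_j$ and use only the $n_j$ nodes tending to $t_j$. Hence $\sum c(L_j)\le\sum n_j\le c(L)$. The reverse inequality is obvious. Adding the functionals just constructed over $j$ proves the last assertion. □

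## 4 Collisions of real points

### 4.1 With two parameters the count is exact

We include a short proof of the known planar result. It is a real version of the commuting matrix argument of Motzkin and Taussky (1955).

**Proposition 4.1** *If $D\le2$, then $c(L)=\ell(L)$ for every local functional $L$.*

*Proof.* For $D=1$ use finite differences. For $D=2$ let $X,Y$ be the operators of multiplication by the coordinates on $\mathbb R[t]/I_L$. They commute, have real eigenvalues, and satisfy $L(q)=L(q(X,Y)1)$. It suffices to show that any commuting real pair with real eigenvalues is a limit of pairs that are simultaneously diagonalizable over $\mathbb R$.

We use induction on the size. If $X$ or $Y$ has two distinct eigenvalues, the pair splits into smaller pairs. Otherwise we subtract scalars and assume both are nilpotent. If $X$ is a single Jordan block, then $Y$ is a polynomial in $X$. We perturb the diagonal of $X$ and keep this polynomial.

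In the remaining case $X$ has $m_i$ blocks of size $i$, with $\sum m_i\ge2$. The algebra of real matrices commuting with $X$ maps onto $\prod_i M_{m_i}(\mathbb R)$ with nilpotent kernel, so this map preserves the set of eigenvalues. The image of $Y$ is strictly triangular in suitable real bases. Choose $Z$ commuting with $X$ whose image is diagonal in these bases, with distinct real entries. For $\eta\ne0$ the eigenvalues of $Y+\eta Z$ are real and not all equal, so the pair $(X,Y+\eta Z)$ splits. □

### 4.2 With three parameters some derivatives cannot be split

Call a local functional $L$ **indivisible** if, whenever local functionals $L_k\to L$ have order at most $\ell(L)$, all but finitely many of them have a single center. An $n$-point functional with a single center has order one. Hence an indivisible $L$ of order greater than one has $c(L)>\ell(L)$.

**Theorem 4.2** *For every even $b\ge20$ there is a real form $P$ of degree $2b+1$ in three variables such that $L(g)=(P(\partial)g)(0)$ is indivisible and has order $n=3b(b+1)$. The ideal $I_L$ is generated by three forms, of degrees $3$, $b$ and $b+1$. The functional remains indivisible in $\mathbb R^D$ for every $D\ge3$.*

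The idea is to give the third generator values of very different sizes at the points where the first two meet. If a deformation has only real zeros, these values force the curve defined by its first two equations to break, in the limit, into lines and conics. A cubic surface can carry all these pieces only if it is a cone, and then the deformation is trivial.

From here until the end of section 4, $t_1,t_2,t_3$ denote coordinates.

**The three forms.** Let $f_1=t_1^3+t_2^3+t_3^3$, and let $Y\subset\mathbb P^2(\mathbb C)$ be the smooth cubic it defines. Choose a real form $f_2$ of degree $b$, positive on $\mathbb R^3\setminus\{0\}$, such that

1. $\Gamma=Y\cap\{f_2=0\}$ consists of $3b$ distinct points;
2. the chords through two disjoint pairs of points of $\Gamma$ have different third intersections with $Y$.

Such a form exists. In the group law of $Y$ with a flex as origin, forms of degree $b$ cut out exactly the $3b$-tuples with sum zero. These tuples form an irreducible variety. On it, $z_i=z_j$ and $z_i+z_j=z_k+z_l$, with distinct indices, are proper closed conditions. The forms violating 1 or 2 thus lie in a proper algebraic subset, which cannot contain the open cone of positive real forms.

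The set $\Gamma$ has no real point. Write it as $\{z_j,\bar z_j:1\le j\le K\}$, where $K=3b/2\ge30$. The chord through $z_j$ and $\bar z_j$ is real, so its third intersection $p_j$ with $Y$ is real. It follows that

$$z_1,\dots,z_K,\ p_1,\dots,p_K\quad\text{are distinct.} \tag{2}$$

Fix representatives $z_j\in\mathbb C^3$. For $\varepsilon>0$, Theorem A.1 gives a form $f_3$ of degree $b+1$ with

$$f_3(z_j)=f_3(\bar z_j)=\varepsilon^j,\qquad j=1,\dots,K. \tag{3}$$

Taking real parts of its coefficients, we make $f_3$ real. The only complex zero of $f=(f_1,f_2,f_3)$ is the origin.

**Deformations by terms of lower degree.** We first consider real maps $F=f+g$ with $\deg g_i<\deg f_i$. Let $\hat F_i$ be the homogenization of $F_i$, and let $H\subset\mathbb P^3(\mathbb C)$ be the plane at infinity. Put

$$C=\{\hat F_1=\hat F_2=0\}.$$

Then $C\cap H=\Gamma$. By condition 1, the two surfaces and $H$ meet transversally at these points. Thus every irreducible component of $C$ is a curve, whose degree is the number of points of $\Gamma$ on it.

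Call $(g_1,g_2)$ *reduced* if $g_1$ contains no monomial $t_i^2$ and $g_2$ has degree at most two in $t_1$. The first condition can be arranged by a real translation. The second can then be arranged by replacing $g_2$ with its remainder on division by $F_1$, which is monic in $t_1$. This replacement changes neither the ideal $(F)$ nor the leading forms.

**Lemma 4.3** *Suppose $(g_1,g_2)$ is reduced and each irreducible component of $C$ meets $H$ in a subset of some pair $\{z_j,\bar z_j\}$. Then $g_1=g_2=0$.*

*Proof.* Every component of $C$ is a line or an irreducible conic. The cubic surface $S=\{\hat F_1=0\}$ has the smooth section $Y=S\cap H$. It is therefore irreducible and has no line inside $H$. Its singular set misses $H$, so it is finite.

For each $j$ we find a line on $S$. If the component of $C$ through $z_j$ is a line, we take that line. Otherwise it is a conic through $z_j$ and $\bar z_j$, and its plane cuts $S$ in the conic and a residual line. This plane contains $p_j$, which lies on $S$ but not on the conic. The residual line therefore passes through $p_j$.

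Each of these lines meets $H$ in just one point, so by (2) they are distinct. Since $K>27$, Theorem A.3 shows that $S$ is a cone. Its vertex is singular, hence is a point $v\in\mathbb C^3$, and $F_1(t)=f_1(t-v)$. The coefficient of $t_i^2$ is $-3v_i$. Thus $v=0$ and $g_1=0$.

Projection from the vertex maps each component of $C$ to $Y$. The components are rational and $Y$ has genus one, so these maps are constant. Hence $C$ is the union of the lines joining the origin to $\Gamma$, and every homogeneous part of $g_2$ vanishes on $\Gamma$. These parts have degree less than $b$, so they are multiples of $f_1$ by Theorem A.1. Having degree at most two in $t_1$, they are zero. □

The next lemma is a classical fact of Montel's theory.

**Lemma 4.4** *Let $\varphi$ be holomorphic and without zeros in the unit disc. Suppose it is constant or takes each value at most $n$ times. Then $|\varphi(\zeta)|\le A_n|\varphi(\zeta')|$ for $|\zeta|,|\zeta'|\le1/2$, where $A_n$ depends only on $n$.*

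*Proof.* Let $\psi^{n+1}=\varphi/\varphi(0)$, with $\psi(0)=1$. Then $\psi$ omits zero and at least one of the $n+1$ roots $\omega$ of $\omega^{n+1}=2$. Theorem A.4, applied to $\psi/\omega$, bounds $\varphi/\varphi(0)$ on the half disc. The same argument applies to $1/\varphi$. □

**Lemma 4.5** *Let $\varepsilon_k\to0$. Let $F^k$ be deformations as above, with $\varepsilon=\varepsilon_k$ in (3), all of whose complex zeros are real. Suppose $(F_1^k,F_2^k)\to(F_1,F_2)$. Then each irreducible component of the limiting curve $C$ meets $H$ in a subset of some pair $\{z_j,\bar z_j\}$.*

No bound is assumed on the coefficients of $F_3^k$.

*Proof.* The homogenized system $\hat F^k=0$ has no solution on $H$. It therefore has at most $n$ solutions in $\mathbb P^3(\mathbb C)$, all real. Along a subsequence they converge to the points of a finite set $\Sigma\subset\mathbb P^3(\mathbb R)$. In particular $\Sigma\cap\Gamma=\emptyset$.

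Choose a real linear form $\Lambda(t_1,t_2,t_3)$ with no zero on $\Gamma$. On the curve $C^k=\{\hat F^k_1=\hat F^k_2=0\}$ consider the rational function

$$\varphi_k=\hat F_3^k/\Lambda^{b+1}.$$

Take a component of $C$. Remove from it the points of $\Sigma$, the zeros of $\Lambda$, and the points where $d\hat F_1,d\hat F_2$ are dependent. These are finitely many points, none in $\Gamma$. The remaining set $C^\circ$ is connected.

Let $p\in C^\circ$. By the implicit function theorem there is a small coordinate polydisc around $p$ in which $C$, and $C^k$ for large $k$, are graphs over one disc, and these graphs converge. If the polydisc is small enough, $\varphi_k$ has no zeros or poles on the graph of $C^k$ for large $k$. If it is not constant there, the solutions of $\varphi_k=a$ on the graph are isolated solutions of three equations of degrees $3,b,b+1$. By Theorem A.2 there are at most $n$ of them. Lemma 4.4 now gives a neighborhood $V_p$ of $p$ in $\mathbb P^3(\mathbb C)$ such that, for large $k$,

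$$|\varphi_k(q)|\le A_n|\varphi_k(q')|\qquad\text{for all }q,q'\in V_p\cap C^k.$$

Let $z,z'\in C^\circ\cap\Gamma$. They lie on every $C^k$. Join them by a finite chain of neighborhoods $V_p$ in which consecutive members share a point of $C^\circ$. For large $k$, consecutive members also share a point of $C^k$. Hence $|\varphi_k(z)/\varphi_k(z')|$ stays bounded away from zero and infinity. But by (3),

$$|\varphi_k(z_j)|=|\varphi_k(\bar z_j)|=\varepsilon_k^{\,j}\,|\Lambda(z_j)|^{-b-1}.$$

So $z$ and $z'$ have the same index $j$. □

**Proposition 4.6** *For all sufficiently small $\varepsilon>0$ the following holds. If $F=f+g$ is real, $\deg g_i<\deg f_i$, and all complex zeros of $F$ are real, then the ideal $(F)$ is a real translate of $(f)$.*

*Proof.* We may assume that $(g_1,g_2)$ is reduced. We claim that it is then zero, provided $\varepsilon$ is small.

Otherwise there are $\varepsilon_k\to0$ and deformations $F^k$ with only real zeros and with $(g_1^k,g_2^k)$ reduced and nonzero. The dilation

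$$F_i(t)\longmapsto\lambda^{-\deg f_i}F_i(\lambda t),\qquad\lambda>0, \tag{4}$$

preserves the leading forms, reducedness and the reality of the zeros. It multiplies each coefficient of $g$ by a negative power of $\lambda$. We can therefore make the largest coefficient of $(g_1^k,g_2^k)$ have modulus one. A subsequence then converges to a nonzero reduced pair, contradicting Lemmas 4.5 and 4.3.

Thus $F_1=f_1$ and $F_2=f_2$. For $z\in\Gamma$, each root $\tau$ of the polynomial $F_3(\tau z)$ gives a zero $\tau z$ of $F$. This zero is real only if $\tau=0$. Hence $F_3(\tau z)=f_3(z)\tau^{b+1}$, and every homogeneous part of $g_3$ vanishes on $\Gamma$. By Theorem A.1, $g_3\in(f_1,f_2)$. □

It remains to treat arbitrary deformations. We do so by rescaling, an idea familiar from the theory of deformations of negative weight (Pinkham, 1974).

*Proof of Theorem 4.2.* Fix $\varepsilon$ as in Proposition 4.6, and let $I=(f)$. By Theorem A.1 the algebra $\mathbb R[t]/I$ has dimension $n$ and top degree $2b+1$. Let $L\neq0$ be a functional vanishing on $I$ and on all forms of degree other than $2b+1$. It has the form stated in the theorem, and the perfect pairing of Theorem A.1 gives $I_L=I$.

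Suppose $L$ is not indivisible. Then there are local functionals $L_k\to L$ of order at most $n$, none of which has a single center.

*Step 1: equations for the centers.* Choose monomials $e_1,\dots,e_n$ forming a basis modulo $I$. The matrix $(L_k(e_ie_j))$ tends to an invertible matrix. So for large $k$ the order of $L_k$ is $n$, and the $e_j$ form a basis modulo $I_{L_k}$.

The remainder $R_kq\in\operatorname{span}(e_j)$ of a polynomial $q$ modulo $I_{L_k}$ is determined by the equations $L_k((q-R_kq)e_i)=0$. It therefore converges to the remainder modulo $I$. In particular the matrices of multiplication by the coordinates tend to nilpotent matrices, so the centers of $L_k$ tend to the origin. After translations tending to zero, we may assume that the origin is a center of every $L_k$.

Put $F_i^k=f_i-R_kf_i\in I_{L_k}$. These polynomials have bounded degree, and $F^k\to f$. By Theorem A.2, for large $k$ the map $F^k$ has exactly $n$ zeros in the unit ball of $\mathbb C^3$, counted with multiplicity. Since $(F^k)\subset I_{L_k}$, the centers already account for multiplicity at least $n$. Thus the zeros of $F^k$ in the ball are exactly the centers, and they are all real.

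*Step 2: rescaling.* Write $F_i^k=f_i+g_i^k+r_i^k$, where $g_i^k$ collects the terms of degree less than $\deg f_i$. Both $g^k$ and $r^k$ tend to zero.

If $g^k=0$ and $k$ is large, the lowest forms of $F^k$ are close to $f$, so their only common zero is the origin. The origin then has multiplicity $n$ and is the only center, contrary to our assumption. Hence $g^k\ne0$.

Apply (4), with $\lambda_k$ chosen so that the largest coefficient of the rescaled $g^k$ has modulus one. Then $\lambda_k\to0$, and the rescaled $r^k$ still tend to zero. A subsequence of the rescaled maps converges to $f+g$, where

$$g\ne0,\qquad g(0)=0,\qquad \deg g_i<\deg f_i,\qquad g_i\in\operatorname{span}(e_j).$$

The map $f+g$ has no zero at infinity, so its zeros are isolated. By Theorem A.2 each is a limit of zeros of the rescaled maps. Within the ball of radius $1/\lambda_k$ those zeros are real, so all zeros of $f+g$ are real.

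By Proposition 4.6, $(f+g)$ is a translate of $I$. It vanishes at the origin, so it equals $I$. Then $g_i\in I\cap\operatorname{span}(e_j)=\{0\}$, a contradiction.

*Step 3: more variables.* Regard $L$ as a functional on $\mathbb R^D$, and let $L_k\to L$ have order at most $n$. The restriction $L_k'$ to polynomials in the first three variables is a local functional of order at most $n$. By what we have proved, for large $k$ it has order $n$ and a single center. Its algebra is a quotient of a subalgebra of $\mathbb R[t]/I_{L_k}$. Comparing dimensions, the two algebras are isomorphic. So $L_k$ also has a single center. □

**Remark.** The theorem has a formulation in terms of equations alone. *Every real polynomial map sufficiently close to $f$ on the closed unit ball of $\mathbb C^3$ has, in that ball, either a nonreal zero or only one zero.* Indeed, suppose maps $F^k\to f$ have only real zeros there. The sum of the Grothendieck residues of $F^k$ is then a local functional of order $n$, whose centers are these zeros. These functionals converge to a nonzero multiple of $L$, by continuity of residues (Griffiths and Harris, 1978, chapter 5).

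**Corollary 4.7** *The equality $c=\ell$ holds for all local functionals on $\mathbb R^D$ if and only if $D\le2$. If $D\ge3$, then for every $n$ there is a local functional of order $n$ and cost at least $n+\lfloor n/1260\rfloor$.*

*Proof.* For $b=20$ the functional of Theorem 4.2 has order 1260 and cost at least 1261. Add $\lfloor n/1260\rfloor$ translates of it and enough point evaluations to reach order $n$, all at distinct centers. Now apply Propositions 3.2 and 4.1. □

## 5 Networks and their completions

We give $C[U]$ any of the $L_p$ norms, $1\le p\le\infty$. A subset is an *existence set* if it contains a best approximation to every element of $C[U]$.

### 5.1 Gaussian networks: the completion is the closure only up to two inputs

Let $G(x;t)=e^{-|x-t|^2/2}$, so that $D=d$. Let $\mathcal G^n$ be the set of networks (1), and let $\mathcal E^n=\{N_L:\ell(L)\le n\}$ be its natural completion.

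**Theorem 5.1** *The sets $\overline{\mathcal G^n}\subset\mathcal E^n$ are both existence sets, and $\overline{\mathcal G^n}=\{N_L:c(L)\le n\}$. Moreover:*

1. *If $d\le2$, then $\overline{\mathcal G^n}=\mathcal E^n$ for every $n$.*
2. *If $d\ge3$, then $\mathcal E^n\subset\overline{\mathcal G^m}$ requires $m\ge n+\lfloor n/1260\rfloor$.*
3. *If $d\ge3$, then for infinitely many $n$ the set $\mathcal E^n$ has a nonempty relatively open subset consisting of networks of order $n$ with a single center.*

*Proof.* By translation we may assume that $0$ is interior to $U$. We have

$$N_L(x)=e^{-|x|^2/2}\,\tilde L(e^{x\cdot t}),\qquad \tilde L(g)=L(e^{-|t|^2/2}g).$$

The map $L\mapsto\tilde L$ is a bijection of local functionals that preserves centers and order. It also preserves cost, by Propositions 3.1 and 3.2. The derivatives of $N_L$ at $0$ determine $\tilde L$, and hence $L$.

Let $N_{L_k}$ be a bounded sequence in $\mathcal E^n$. By Proposition B.1 a subsequence converges pointwise in the interior of $U$ to some $N_L\in\mathcal E^n$, and $\tilde L_k\to\tilde L$. If all $c(L_k)\le n$, a diagonal argument gives $c(L)\le n$.

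Apply this to a minimizing sequence. Fatou's lemma, or continuity when $p=\infty$, shows that the limit is a best approximation. So $\mathcal E^n$ and $\{N_L:c(L)\le n\}$ are existence sets, and in particular are closed. By Propositions 3.1 and 3.2, $\mathcal G^n$ is dense in the second set.

Statements 1 and 2 now follow from Corollary 4.7. For statement 3, choose $L$ so that $\tilde L$ is the functional of Theorem 4.2. Every sequence in $\mathcal E^n$ converging to $N_L$ has a subsequence with $\tilde L_k\to\tilde L$. The terms of that subsequence eventually have order $n$ and a single center. □

### 5.2 Backpropagation networks: the count fails with two inputs

Now let $t=(w,\theta)\in\mathbb R^{d+1}$ and $G(x;t)=\sigma(w\cdot x+\theta)$, where $\sigma(s)=(1+e^{-s})^{-1}$. Let $\sigma^n$ be the set of networks (1). Call $(w,\theta)$ *positive* if $w\neq0$ and the first nonzero coordinate of $w$ is positive. This convention removes the symmetry $\sigma(-s)=1-\sigma(s)$.

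**Lemma 5.2** *If the centers of $L$ are positive and $N_L$ agrees on a ball with an entire function, then $L=0$.*

*Proof.* We have $N_L=\sum_{j,r}Q_{jr}(x)\,\sigma^{(r)}(w_j\cdot x+\theta_j)$, where $Q_{jr}$ is the homogeneous part of degree $r$ of $P_j$, evaluated at $(x,1)$. The assumed identity extends meromorphically to $\mathbb C^d$. The poles belonging to center $j$ lie on the hyperplanes $w_j\cdot x+\theta_j=m\pi i$, with $m$ odd.

Suppose $L\ne0$, and choose $j$ with $|w_j|$ largest. Another center shares the hyperplane of index $m$ only if it equals $\rho\,(w_j,\theta_j)$, with $0<\rho<1$ and $\rho m$ an integer. For each other center this happens for at most one prime $m$. So infinitely many of the hyperplanes belong to center $j$ alone.

The poles of $\sigma^{(r)}$ have order exactly $r+1$. The nonzero $Q_{jr}$ with largest $r$ must therefore vanish on all these parallel hyperplanes, which is impossible. □

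**Theorem 5.3** *If the centers of $L$ are positive, then $N_L\in\overline{\sigma^n}$ if and only if $c(L)\le n$. Hence for $d=1$ every such network of order $n$ lies in $\overline{\sigma^n}$. For $d\ge2$ some such network of order $n$ lies in no $\overline{\sigma^m}$ with $m<n+\lfloor n/1260\rfloor$.*

*Proof.* Sufficiency follows from Propositions 3.1 and 3.2.

Conversely, let $s_k\in\sigma^n$ converge to $N_L$. Pass to a subsequence in which the parameters of each unit either converge, or tend to infinity with a limiting direction. Call a unit *regular* if its parameters converge to a point with $w\ne0$. Using the symmetry of $\sigma$, write

$$s_k=N_{M_k}+r_k.$$

Here $M_k$ collects the regular units, with nodes converging to positive parameters, and $r_k$ consists of the other units and a constant.

We treat $r_k$ by clearing denominators, as Bioli et al. (2026) do. Choose a closed ball $B\subset U$ on which none of the affine functions given by the limiting directions vanishes. After further changes of sign, each denominator $1+e^{-(w\cdot x+\theta)}$ in $r_k$ converges uniformly on $B$ to a positive constant. The product of $r_k$ with these denominators is a sum of at most $2^n$ real exponentials. By Proposition B.1, any $L_1(B)$ limit of scalar multiples of the $r_k$ is the restriction of an entire function.

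Let $\nu_k$ be the maximum of $1$ and the moduli of the moments of $M_k$ that appear in Proposition 3.1. Along a subsequence, $M_k/\nu_k\to M$ and $1/\nu_k\to\eta\in[0,1]$. Then $r_k/\nu_k\to N_{\eta L-M}$ in $L_1(B)$, and Lemma 5.2 gives $M=\eta L$. If $\eta=0$, then $M$ has a moment of modulus one, a contradiction. So $\eta>0$ and $M_k\to L$, which gives $c(L)\le n$.

The last assertions follow from Corollary 4.7 with $D=d+1$, after translating the centers to positive parameters. □

## 6 Conclusions

### 6.1 Completion and best approximation

For Gaussian networks, adding derivatives restores best approximation in every dimension. With one or two inputs the natural completion adds exactly the missing limits. With three or more it also adds functions at positive distance from all ordinary networks of the same size.

Allowing derivatives up to a fixed degree $r$ does not bridge this gap. A single center then has order at most $\binom{r+d}{d}$. For large $n$, such networks of order at most $n$ therefore miss the open subset in statement 3 of Theorem 5.1.

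### 6.2 Open Questions

The value of $\varepsilon$ in Proposition 4.6 comes from a compactness argument, so the operator $P$ is not explicit. We have not tried to minimize its order. Three questions remain:

1. What is the smallest order at which $c>\ell$ occurs in $\mathbb R^3$?
2. What is the supremum of $c/\ell$ in $\mathbb R^3$? We have shown that it is at least $1261/1260$.
3. Is $c=\ell$ in $\mathbb R^3$ when $P$ is harmonic? In that case $I_L$ contains a quadric, and our argument, which needs a surface with few lines, does not apply.

## A Classical theorems

Theorems A.1 and A.2 are standard facts on complete intersections and intersection numbers (Griffiths and Harris, 1978; Fulton, 1984).

**Theorem A.1** *If ternary forms $f_1,f_2$ of degrees $a,b$ meet in $ab$ distinct points, then every form vanishing at these points lies in $(f_1,f_2)$, and forms of degree $a+b-2$ take arbitrary values at them.*

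*If ternary forms of degrees $a,b,c$ have the origin as their only common complex zero, their quotient algebra has dimension $abc$. Its top degree is $a+b+c-3$. The part of that degree is one-dimensional, and multiplication into it is a perfect pairing. A map with these lowest forms has multiplicity $abc$ at the origin.*

**Theorem A.2** *Three forms of degrees $a,b,c$ have at most $abc$ isolated common zeros in $\mathbb P^3(\mathbb C)$.*

*Suppose holomorphic maps $F^k$ with values in $\mathbb C^3$ converge uniformly to $F$ on a closed ball of $\mathbb C^3$, and $F$ has no zero on the boundary. Then for large $k$ the maps $F^k$ and $F$ have the same number of zeros in the ball, counted with multiplicity.*

**Theorem A.3** (Schläfli, Cayley; see Bruce and Wall, 1979) *A cubic surface in $\mathbb P^3(\mathbb C)$ that has finitely many singular points and is not a cone contains at most 27 lines.*

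**Theorem A.4** (Schottky) *The functions $\psi$ that are holomorphic in the unit disc, omit $0$ and $1$, and satisfy $|\psi(0)|\le1$ are uniformly bounded on $|\zeta|\le1/2$.*

**Theorem A.5** (Borwein and Erdélyi, 1996) *If $u(s)=\sum_{j=1}^na_je^{\lambda_js}$, with $a_j,\lambda_j$ real, then $|u'(0)|\le(2n/r)\max_{[-r,r]}|u|$.*

## B Bounded exponential sums have convergent subsequences

Results of this kind are classical (Kammler, 1973; Braess, 1986). We prove the version used above.

**Proposition B.1** *Let $u_k(x)=M_k(e^{x\cdot t})$, where the $M_k$ are local functionals of order at most $n$, and suppose the $u_k$ are bounded in $L_1(U)$. Then a subsequence converges with all derivatives, locally uniformly in the interior of $U$, to $M(e^{x\cdot t})$ for a local functional $M$ of order at most $n$. If $0$ is interior to $U$, then $M_k\to M$ along this subsequence.*

*Proof.* A translation of $x$ multiplies $M_k$ by an exponential and preserves its order, so we may assume that $0$ is interior.

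For a direction $v$, let $q_{k,v}$ be the characteristic polynomial of multiplication by $v\cdot t$ modulo $I_{M_k}$. It has real roots and degree at most $n$, and $q_{k,v}(\partial_v)u_k=0$. On every line, $u_k$ is therefore a locally uniform limit of sums of $n$ real exponentials. Theorem A.5 gives

$$|\nabla u_k(x)|\le\frac{2n}{r}\max_{B(x,r)}|u_k|. \tag{5}$$

The same inequality holds for every derivative of $u_k$.

Let $\delta(x)$ be the distance from $x$ to the boundary of $U$. If $u_k\neq0$, let $x_0$ maximize $\delta^d|u_k|$ on $U$, and put $\delta_0=\delta(x_0)$. On $B(x_0,\delta_0/2)$ we have $|u_k|\le2^d|u_k(x_0)|$. By (5), $|u_k|\ge|u_k(x_0)|/2$ on the ball of radius $\delta_0/(2^{d+4}n)$ about $x_0$. Hence

$$\max_U\delta^d|u_k|\le C_{n,d}\|u_k\|_{L_1(U)}.$$

Iterating (5) bounds all derivatives locally. A subsequence therefore converges, with all derivatives, to a function $u$ on the interior of $U$.

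For each coordinate direction, scale $q_{k,v}$ so that its largest coefficient has modulus one. A further subsequence gives nonzero limits $q_1,\dots,q_d$, with only real roots, such that $q_i(\partial_i)u=0$. Solving these equations one variable at a time on boxes, and continuing analytically, shows that $u$ is a finite sum of polynomials times real exponentials. Thus $u=M(e^{x\cdot t})$ for a local functional $M$.

Finally, $M_k(t^\alpha)=\partial^\alpha u_k(0)\to M(t^\alpha)$. Since rank cannot increase in a limit, $\ell(M)\le n$. □
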